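# On the maximality of ε-subdifferentials in infinite-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We examine whether the maximal $2e$-monotonicity theorem of Alizadeh, Bianchi and Pini survives when the error bifunction is a constant $\varepsilon>0$, a choice that violates just one of its hypotheses. We obtain three results for continuous convex functions on an infinite-dimensional real Banach space $X$. If $X$ is separable, a typical convex $1$-Lipschitz function (in the sense of Baire category for pointwise convergence) has a maximal $2\varepsilon$-monotone $\varepsilon$-subdifferential for every $\varepsilon>0$. For one explicit coercive function of the norm, maximality holds if and only if $X$ has the Daugavet property and $\varepsilon$ is a triangular number. If $X$ has the Radon–Nikodým property, maximality at a single $\varepsilon$ forces a coercive function to be, up to an affine term, half the square of an equivalent Hilbert norm.

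**Key words:** $e$-monotonicity, maximality, $\varepsilon$-subdifferential, Daugavet property, Radon–Nikodým property

**MSC:** 47H05 (49J53, 46B04, 46B22)

## 1 Introduction and Preliminaries

Throughout, $X$ denotes a real Banach space, $X^*$ its dual, and $B_X$, $S_X$ its closed unit ball and unit sphere.

Let $e:X\times X\to\mathbb R_+$ be symmetric. As in [1], two pairs $(y,p),(u,q)\in X\times X^*$ are *$e$-monotonically related* when
$$\langle p-q,u-y\rangle\le e(y,u).$$
An operator is *$e$-monotone* if any two points of its graph are related. It is *maximal $e$-monotone* if, moreover, no pair outside the graph is related to the whole graph. The $e$-subdifferential of a function $f$ at $x\in\operatorname{dom}(f)$ is
$$\partial^ef(x)=\{p\in X^*:\ \langle p,z-x\rangle\le f(z)-f(x)+e(x,z)\quad\forall z\in X\}.$$

Alizadeh, Bianchi and Pini [1, Theorem 18] proved that $\partial^ef$ is maximal $2e$-monotone for every proper lower semicontinuous $e$-convex function $f$, in particular for every continuous convex one. They assume that $e(x,\cdot)$ is convex, Lipschitz uniformly in $x$, and Fréchet differentiable at $x$ with derivative $0$, and that $e(x,x)=0$.

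A constant $e\equiv\varepsilon>0$ meets all these requirements but the last, and $\partial^\varepsilon f$ is then the usual $\varepsilon$-subdifferential. The conclusion can now fail. For $f=|\cdot|$ on $\mathbb R$, every $(u,q)\in\operatorname{gr}(\partial^\varepsilon f)$ satisfies $|q|\le1$ and $-qu\le\min\{|u|,\varepsilon-|u|\}\le\varepsilon/2$. Hence $(3\varepsilon/2,0)$ is $2\varepsilon$-monotonically related to the graph without belonging to it. Our purpose is to find how much of the conclusion remains in infinite dimensions.

Besides [1], the closest published work concerns enlargements of monotone operators. Martínez-Legaz and Théra [7] observed that the pairs $\varepsilon$-monotonically related to $\operatorname{gr}(\partial f)$ may form a strictly larger set than $\operatorname{gr}(\partial^\varepsilon f)$. On the other hand, the whole family $(\partial^\varepsilon f)_{\varepsilon\ge0}$ is maximal among additive enlargements (see [3, 9]). That property tests a pair against all levels at once, whereas here only one level is available.

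In Section 2 we give an explicit non-affine Lipschitz example on every infinite-dimensional space, and show that in the separable case maximality is typical among convex $1$-Lipschitz functions (Theorem 4). Section 3 characterizes the Daugavet property by the maximality of a single $\varepsilon$-subdifferential (Theorem 9). Section 4 shows that, on infinite-dimensional spaces with the Radon–Nikodým property, all continuous convex coercive examples are quadratic (Theorem 13).

From now on $f:X\to\mathbb R$ is continuous and convex, and $\varepsilon>0$. The words *related* and *maximal* refer to the error $2\varepsilon$. We write
$$\gamma(x,p)=f(x)+f^*(p)-\langle p,x\rangle\ \ge0,$$
so that $\operatorname{gr}(\partial^\varepsilon f)=\{\gamma\le\varepsilon\}$ and $\operatorname{gr}(\partial f)=\{\gamma=0\}$. For $p,q\in\operatorname{dom}(f^*)$,
$$\langle p-q,u-y\rangle=\gamma(y,p)+\gamma(u,q)-\gamma(y,q)-\gamma(u,p).\tag{1}$$
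In particular, $\partial^\varepsilon f$ is always $2\varepsilon$-monotone.

**Lemma 1** *Let $\partial^\varepsilon f$ be maximal, and let $\varepsilon<\gamma(y_n,p_n)<+\infty$ with $\gamma(y_n,p_n)\to\varepsilon$. Then there are pairs $(u_n,q_n)$ such that*
$$\gamma(u_n,p_n)\to0,\quad\gamma(y_n,q_n)\to0,\quad\gamma(u_n,q_n)\to\varepsilon,\quad\langle p_n-q_n,u_n-y_n\rangle\to2\varepsilon.$$

**Proof.** Choose $(u_n,q_n)\in\operatorname{gr}(\partial^\varepsilon f)$ not related to $(y_n,p_n)$. By (1),
$$\gamma(u_n,p_n)+\gamma(y_n,q_n)+\big(\varepsilon-\gamma(u_n,q_n)\big)<\gamma(y_n,p_n)-\varepsilon.$$
The three terms on the left are nonnegative, so they tend to $0$. The last limit follows from (1). ■

## 2 Maximality for typical Lipschitz convex functions

We begin with a sufficient condition. For $y,z\in X$ put
$$M_f(\varepsilon,y,z)=\inf\ \frac1N\sum_{i=1}^N\langle q_i,u_i-y\rangle,$$
where the infimum is over all finite families $(u_i,q_i)\in\operatorname{gr}(\partial^\varepsilon f)$ with $\frac1N\sum_iu_i=z$.

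**Lemma 2** *Suppose that*
$$M_f(\varepsilon,y,z)\le f(z)-f(y)-\varepsilon\tag{2}$$
*for all $y\in X$ and all $z$ in a dense set. Then $\partial^\varepsilon f$ is maximal.*

**Proof.** Let $(y,p)$ be related to the graph. Averaging the inequalities $\langle p,u_i-y\rangle\le\langle q_i,u_i-y\rangle+2\varepsilon$ gives
$$\langle p,z-y\rangle\le M_f(\varepsilon,y,z)+2\varepsilon\le f(z)-f(y)+\varepsilon$$
for $z$ in the dense set. By continuity, $p\in\partial^\varepsilon f(y)$. ■

**Example 3** *Let $L:X\to C[0,1]$ be a bounded linear operator with dense range, and let*
$$f(x)=\max_{0\le t\le1}(Lx)(t).$$
*Then $\partial^\varepsilon f$ is maximal for every $\varepsilon>0$.*

On $\ell_2$ one may take $(Lx)(t)=\sum_{n\ge0}x_n(t/2)^n$. On any infinite-dimensional $X$ one may take $(Lx)(t)=\sum_{n\ge0}\langle p_n,x\rangle(t/2)^n$, where the $p_n$ are the functionals of a biorthogonal sequence, normalized so that $\|p_n\|=1$. The range contains all polynomials, so it is dense.

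To check (2), fix $y,z$ and $0<\eta<\varepsilon/6$. Put $c=f(z)-\varepsilon+6\eta$ and take $N>\|c-Lz\|/\eta$. Choose distinct points $t_1,\dots,t_N$ with $(Ly)(t_i)>f(y)-\eta$, and continuous functions $0\le b_i\le1$ with disjoint supports and $b_i(t_i)=1$. The functions $v_i=b_i\,(c-Lz)$ satisfy
$$Lz+v_i\le f(z),\qquad(Lz+v_i)(t_i)=c,\qquad\Big\|\frac1N\sum_iv_i\Big\|<\eta.$$
Choose $w_i\in X$ with $\|Lw_i-v_i\|<\eta$. Set $u_i=z+w_i-\frac1N\sum_jw_j$ and $\langle q_i,x\rangle=(Lx)(t_i)$. The $u_i$ have mean $z$, and $\|Lu_i-Lz-v_i\|<3\eta$. Thus
$$f(u_i)-\langle q_i,u_i\rangle<f(z)-c+6\eta=\varepsilon.$$
Since $q_i\le f$, this gives $q_i\in\partial^\varepsilon f(u_i)$. Finally, $\langle q_i,u_i-y\rangle<f(z)-f(y)-\varepsilon+10\eta$, and (2) follows as $\eta\to0$.

The same mechanism is present in most Lipschitz convex functions. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $X$, with the topology of pointwise convergence. If $D\subset X$ is countable and dense, restriction to $D$ identifies $\mathcal C$ with a closed subset of $\mathbb R^D$. Hence $\mathcal C$ is completely metrizable when $X$ is separable.

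**Theorem 4** *Let $X$ be separable and infinite-dimensional. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal C$ such that $\partial^\varepsilon f$ is maximal $2\varepsilon$-monotone for every $f\in\mathcal G$ and every $\varepsilon>0$.*

**Proof.** For $y,z\in D$ and rational numbers $0<\eta<\varepsilon$, consider
$$\mathcal U=\{f\in\mathcal C:\ M_f(\varepsilon,y,z)<f(z)-f(y)-\varepsilon+2\eta\}.$$

*The set $\mathcal U$ is open.* We use the classical formula (see [10, Section 2.4])
$$\max_{q\in\partial^\varepsilon f(u)}\langle q,v\rangle=\inf_{t>0}Q_f(t),\qquad Q_f(t)=\frac{f(u+tv)-f(u)+\varepsilon}{t}.\tag{3}$$
Let $R\ge1+2\|v\|/\varepsilon$. For $t<1/R$ we have $Q_f(t)\ge\varepsilon R-\|v\|\ge Q_f(1)$. For $t>R$ convexity gives $Q_f(t)\ge Q_f(R)-\varepsilon/R$. So (3) is within $\varepsilon/R$ of $\min_{[1/R,R]}Q_f$, uniformly on $\mathcal C$.

This minimum is continuous in $f$, because convergence in $\mathcal C$ is uniform on segments. Therefore (3) is continuous in $f$. Taking $u=u_i$ and $v=y-u_i$, we see that $f\mapsto M_f(\varepsilon,y,z)$ is an infimum of continuous functions. Hence $\mathcal U$ is open.

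*The set $\mathcal U$ is dense.* Fix $f\in\mathcal C$, a finite set $F$ containing $y$ and $z$, and $\delta\in(0,1)$. It suffices to find $h\in\mathcal U$ equal to $(1-\delta)f$ on $F$.

For each $x\in F$ choose an affine minorant of $(1-\delta)f$ that is exact at $x$. Let $g$ be the maximum of these minorants, and let $\ell$ be the one chosen at $y$. Put
$$\lambda=g(z)-\ell(z)-\varepsilon+\eta,$$
and take $N>2|\lambda|/\eta$.

The common kernel of the slopes of the minorants is infinite-dimensional. It therefore contains vectors $w_1,\dots,w_N$ that are linearly independent modulo $\operatorname{span}F$. Choose $w_i^*\in X^*$ vanishing on $F$, with $\langle w_i^*,w_i\rangle=1$ and $\langle w_i^*,w_j\rangle=0$ for $j\ne i$. After multiplying the $w_i$ by a large number and dividing the $w_i^*$ by it, we have $|\lambda|\,\|w_i^*\|\le\delta$. Define
$$\ell_i=\ell+\lambda w_i^*,\qquad h=\max\{g,\ell_1,\dots,\ell_N\},\qquad u_i=z+w_i-\frac1N\sum_jw_j.$$
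Then $h\in\mathcal C$, and $h=g=(1-\delta)f$ on $F$. Moreover $g(u_i)=g(z)$, and
$$\ell_i(u_i)=g(z)-\varepsilon+\eta-\frac\lambda N,\qquad\ell_j(u_i)=\ell(z)-\frac\lambda N\quad(j\ne i).$$
It follows that $h(u_i)\le g(z)+|\lambda|/N$, and so $h(u_i)-\ell_i(u_i)<\varepsilon$. The slope $q_i$ of $\ell_i$ thus belongs to $\partial^\varepsilon h(u_i)$. Since
$$\langle q_i,u_i-y\rangle=\ell_i(u_i)-\ell_i(y)<h(z)-h(y)-\varepsilon+2\eta$$
and the $u_i$ have mean $z$, we get $h\in\mathcal U$.

*Conclusion.* Let $\mathcal G$ be the intersection of these countably many sets $\mathcal U$. By Baire's theorem it is a dense $G_\delta$ set. Every $f\in\mathcal G$ satisfies (2) for rational $\varepsilon$ and $y,z\in D$. The quantity $M_f(\varepsilon,y,z)$ is nonincreasing in $\varepsilon$, and it is $1$-Lipschitz in $y$ because $\operatorname{dom}(f^*)\subset B_{X^*}$. So (2) holds for all $\varepsilon>0$, $y\in X$ and $z\in D$, and Lemma 2 applies. ■

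## 3 Functions of the norm and the Daugavet property

We turn to coercive functions, that is, those with $f(x)\to+\infty$ as $\|x\|\to\infty$. Here the geometry of $X$ matters.

**Definition 5** *The space $X$ has the* Daugavet property *if $\|I+R\|=1+\|R\|$ for every bounded rank-one operator $R$ on $X$. A pair $(y,p)\in S_X\times S_{X^*}$ is* good *if for every $\delta>0$ there are $u\in B_X$ and $q\in B_{X^*}$ with*
$$\langle p,u\rangle>1-\delta,\qquad\langle q,y\rangle>1-\delta,\qquad\langle q,u\rangle>1-\delta.\tag{4}$$

The pair $(y,p)$ is good exactly when $x\mapsto x+\langle p,x\rangle y$ has norm $2$. Thus $X$ has the Daugavet property if and only if all pairs are good (see [5, Lemma 2.2]). The classical examples are $C[0,1]$ and $L_1[0,1]$.

The next lemma restates Langemets' characterization of the Daugavet property by squares of rank-one operators [6]. We include a proof for completeness.

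**Lemma 6** *Let $\dim X\ge2$. If every pair $(y,p)\in S_X\times S_{X^*}$ with $\langle p,y\rangle\ge0$ is good, then $X$ has the Daugavet property.*

**Proof.** Fix $p\in S_{X^*}$. The set of $y\in S_X$ for which $(y,p)$ is good is nonempty. As $S_X$ is connected, it suffices to show that, together with $y$, this set contains every $y'\in S_X$ with $\|y'-y\|<1/2$.

Take $\delta<1/4$ and $u,q$ as in (4), and let $p'=(p+7q)/8$. Then $1-\delta<\|p'\|\le1$ and $\langle p',y'\rangle>0$, so $(y',p'/\|p'\|)$ is good. Let $u',q'$ satisfy (4) for this pair. Then $\langle p',u'\rangle>1-2\delta$, whence $\langle p,u'\rangle>1-16\delta$. Since $\delta$ is arbitrarily small, $(y',p)$ is good. ■

Now let $f=\varphi(\|\cdot\|)$, where $\varphi:\mathbb R\to\mathbb R$ is even and convex and $\varphi(t)/t\to+\infty$ as $t\to+\infty$. Then $f^*=\varphi^*(\|\cdot\|)$. The Daugavet property turns the search for an unrelated point of the graph into a scalar problem.

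**Lemma 7** *Let $X$ have the Daugavet property. Let $(y,p)\in X\times X^*$, $r=\|y\|$ and $s=\|p\|$. Suppose that $a,b\ge0$ and $\theta\in[-1,1]$ satisfy*
$$\varphi(a)+\varphi^*(b)-\theta ab\le\varepsilon,\qquad P:=as+br-\theta ab-\langle p,y\rangle>2\varepsilon.\tag{5}$$
*Then some point of $\operatorname{gr}(\partial^\varepsilon f)$ is not related to $(y,p)$.*

**Proof.** We may assume that the first inequality is strict. Indeed, if $\theta<1$ and $ab>0$, we increase $\theta$ slightly. Otherwise we may take $\theta=1$ and move $a$ slightly towards a point $a'\ge0$ with $\varphi(a')+\varphi^*(b)=a'b$.

We claim that there are $u_n\in aB_X$ and $q_n\in bB_{X^*}$ with
$$\langle p,u_n\rangle\to as,\qquad\langle q_n,y\rangle\to br,\qquad\langle q_n,u_n\rangle\to\theta ab.$$
Writing $y$ and $p$ as nonnegative multiples of unit vectors, we reduce to $a=b=r=s=1$. For $\theta=1$ the claim says that $(y,p)$ is good. For $\theta=-1$, use the good pair $(y,-p)$ and change the sign of $u_n$. For $|\theta|<1$, join the $n$-th pairs of these two sequences by a segment and apply the intermediate value theorem to $\langle q,u\rangle$. The first two limits are preserved along these segments.

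Since $\varphi$ and $\varphi^*$ are nondecreasing on $\mathbb R_+$, we have $\gamma(u_n,q_n)<\varepsilon$ for large $n$, while $\langle p-q_n,u_n-y\rangle\to P>2\varepsilon$. ■

Two ways of computing $P$ will be useful.

(a) If $a\in\partial\varphi^*(s)$, $b\in\partial\varphi(r)$ and the first inequality in (5) is an equality, then $P=\gamma(y,p)+\varepsilon$.

(b) If $\theta=1$, then $P=(s-b)(a-r)+\kappa$, where $\kappa=rs-\langle p,y\rangle\ge0$.

**Proposition 8** *If $X$ has the Daugavet property and $f=\frac12\|\cdot\|^2$, then $\partial^\varepsilon f$ is maximal for every $\varepsilon>0$.*

**Proof.** Let $\gamma(y,p)>\varepsilon$ and $\rho=\sqrt{2\varepsilon}$. Then $r+s>\rho$.

If $|r-s|\le\rho$, take $a=s$, $b=r$, and $\theta$ with $a^2+b^2-2\theta ab=\rho^2$. Then (5) holds by (a).

If $|r-s|>\rho$, take $\theta=1$, $a+b=r+s$ and $a-b=\rho\operatorname{sign}(s-r)$. By (b), $P\ge(|r-s|+\rho)^2/4>2\varepsilon$. In both cases Lemma 7 applies. ■

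The conclusion of Proposition 8 also holds in Hilbert spaces, so it does not characterize the Daugavet property. We obtain a characterization by replacing $t^2/2$ with its piecewise linear interpolation at the integers.

**Theorem 9** *Let $\dim X\ge2$, $\varepsilon>0$, and*
$$f(x)=\max_{j=0,1,2,\dots}\Big\{\big(j+\tfrac12\big)\|x\|-\tfrac12j(j+1)\Big\}.$$
*Then $\partial^\varepsilon f$ is maximal $2\varepsilon$-monotone if and only if $X$ has the Daugavet property and $\varepsilon=m(m+1)/2$ for some integer $m\ge1$.*

**Proof.** Here $f=\varphi(\|\cdot\|)$, where $\varphi$ is the interpolation just described. For $a\in\mathbb Z$ and $b\in\mathbb Z+\frac12$,
$$\varphi(a)=\tfrac12a^2,\qquad\varphi^*(b)=\tfrac12\big(b^2-\tfrac14\big).\tag{6}$$
The function $\varphi$ has slope $b$ on $[b-\frac12,b+\frac12]$, and $\varphi^*$ has slope $a$ on $[a-\frac12,a+\frac12]$.

*Sufficiency.* Put $\rho=m+\frac12$, so that $2\varepsilon=\rho^2-\frac14$. Let $\gamma(y,p)>\varepsilon$, $r=\|y\|$ and $s=\|p\|$. Choose nonnegative $a\in\mathbb Z$ and $b\in\mathbb Z+\frac12$ with $|s-a|\le\frac12$ and $|r-b|\le\frac12$. By (6),
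$$\varepsilon<\varphi\big(b+\tfrac12\big)+\varphi^*\big(a+\tfrac12\big)+\big(a+\tfrac12\big)\big(b+\tfrac12\big)=\tfrac12\big((a+b+1)^2-\tfrac14\big).$$
Since $a+b-\rho$ is an integer, it follows that $a+b\ge\rho$.

If $|a-b|\le\rho$, choose $\theta\in[-1,1]$ with $a^2+b^2-2\theta ab=\rho^2$. Then (5) holds by (6) and (a).

Otherwise $|a-b|\ge\rho+1$. Let $\sigma=\operatorname{sign}(a-b)$, take $\theta=1$, and replace $b$ by $b'=a-\sigma\rho$. The number $b'$ lies between $a$ and $b$, and by (6) the first inequality in (5) is an equality. We have
$$\sigma(s-b')\ge\rho-\tfrac12>0,\qquad\sigma(a-r)\ge\rho+\tfrac12.$$
If either of the two weak inequalities is strict, (b) gives $P>2\varepsilon$. If both are equalities, then $r\in\mathbb Z$, $s\in\mathbb Z+\frac12$ and $|r-s|=\rho$. In that case (6) gives $\gamma(y,p)=\varepsilon+\kappa$, so $\kappa>0$ and again $P>2\varepsilon$. Lemma 7 now yields maximality.

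*Necessity.* Let $(y,p)\in S_X\times S_{X^*}$, put $c=\langle p,y\rangle$, and fix an integer $k\ge1$. On the rectangle $0\le r\le1$, $|s-k|\le\frac12$,
$$\gamma(ry,sp)=G(r,s):=\tfrac12r+ks-\tfrac12k^2-crs.$$
Suppose that $G$ takes values both below and above $\varepsilon$ on this rectangle. Then $G(r,s)=\varepsilon$ at an interior point, where $\partial G/\partial s=k-cr>0$. Apply Lemma 1 to $(ry,s_np)$ with $s_n\downarrow s$.

For any $u$ and $q$, the number $\gamma(u,q)$ is the sum of the two nonnegative terms
$$\varphi(\|u\|)+\varphi^*(\|q\|)-\|u\|\|q\|\qquad\text{and}\qquad\|u\|\|q\|-\langle q,u\rangle.$$
The functions $\varphi(t)-st$ and $\varphi^*(t)-rt$ grow superlinearly and have the unique minimizers $k$ and $\frac12$, respectively. Hence the pairs given by Lemma 1 satisfy
$$\|u_n\|\to k,\quad\langle p,u_n\rangle\to k,\quad\|q_n\|\to\tfrac12,\quad\langle q_n,y\rangle\to\tfrac12.$$
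From $\gamma(u_n,q_n)\to\varepsilon$ we also get $\langle q_n,u_n\rangle\to\frac12k^2-\varepsilon$. For the normalized vectors $\hat u_n,\hat q_n$ this reads
$$\langle p,\hat u_n\rangle\to1,\qquad\langle\hat q_n,y\rangle\to1,\qquad\langle\hat q_n,\hat u_n\rangle\to k-\frac{2\varepsilon}k.\tag{7}$$

If $\varepsilon$ is not triangular, choose $k\ge2$ with $(k-2)(k-1)<2\varepsilon<(k-1)k$, and a pair with $c=1$. Then
$$G\big(1,k-\tfrac12\big)=\tfrac12(k-2)(k-1)<\varepsilon<\tfrac12(k-1)k=G\big(0,k-\tfrac12\big).$$
So (7) holds, but its last limit exceeds $1$, which is impossible.

Thus $\varepsilon=m(m+1)/2$. Take $k=m$ and any pair with $c\le0$. Then $G(0,m-\frac12)<\varepsilon<G(1,m+\frac12)$, and the last limit in (7) equals $-1$. The vectors $-\hat u_n$ and $\hat q_n$ show that $(y,-p)$ is good. By Lemma 6, $X$ has the Daugavet property. ■

## 4 Coercive functions and the Radon–Nikodým property

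We now show that the Radon–Nikodým property, which all reflexive spaces have, excludes examples like those of Section 3. It enters only through Stegall's variational principle, in the following form (see [8, Chapter 5]). *If $X$ has this property and $g:X\to\mathbb R$ is lower semicontinuous with $g\ge a\|\cdot\|-b$ for some $a>0$ and $b\in\mathbb R$, then $g-p$ has a strong minimizer for some $p\in X^*$ of arbitrarily small norm.* A minimizer is *strong* if every minimizing sequence converges to it.

For $(x,p)\in\operatorname{gr}(\partial f)$ we have $\gamma(x+v,p)=f(x+v)-f(x)-\langle p,v\rangle$. Put
$$K(x,p)=\{v:\ \gamma(x+v,p)\le\varepsilon\},$$
$$K^*(x,p)=\{w:\ \gamma(x,p+w)\le\varepsilon\}=\{w:\ \langle w,v\rangle\le\gamma(x+v,p)+\varepsilon\quad\forall v\}.$$
The set $K(x,p)$ is a closed convex neighbourhood of $0$, and its boundary is given by $\gamma(x+v,p)=\varepsilon$.

**Definition 10** *A pair $(x,p)\in\operatorname{gr}(\partial f)$ is* balanced *if $K(x,p)$ is bounded and*
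$$\gamma(x+tv,p)\ge(2t-1)\varepsilon\qquad\forall t\ge0,\ \forall v\in\operatorname{bd}K(x,p).\tag{8}$$

When $K(x,p)$ is bounded, (8) is equivalent to the polarity relation
$$K^*(x,p)=\{w:\ \langle w,v\rangle\le2\varepsilon\quad\forall v\in K(x,p)\}.\tag{9}$$
Indeed, the inclusion $\subset$ always holds. The opposite one follows from (8), because every vector has the form $tv$ with $t\ge0$ and $v\in\operatorname{bd}K(x,p)$. Conversely, (8) follows by applying (9) to a functional $w$ that supports $K(x,p)$ at $v$ with $\langle w,v\rangle=2\varepsilon$.

**Proposition 11** *Let $X$ have the Radon–Nikodým property and let $f$ be coercive. If $\partial^\varepsilon f$ is maximal, every pair in $\operatorname{gr}(\partial f)$ is balanced.*

**Proof.** Let $\Omega=\operatorname{int}\operatorname{dom}(f^*)$. Coercivity gives $0\in\Omega$, and $f^*$ is continuous on $\Omega$. Hence, for $p'$ near a given $p\in\Omega$, we have $\gamma(\cdot,p')\ge a\|\cdot\|-b$ with fixed $a>0$ and $b$. Also, $\gamma(\cdot,p')\to\gamma(\cdot,p)$ uniformly on bounded sets as $p'\to p$.

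Call $(x,p)$ *exposed* if $p\in\Omega$ and $x$ is a strong minimizer of $f-p$. By Stegall's principle, such $p$ are dense in $\Omega$.

*Step 1: exposed pairs are balanced.* Let $v\in\operatorname{bd}K(x,p)$, and apply Lemma 1 with $y_n=x+(1+\frac1n)v$ and $p_n=p$. Since $\gamma(u_n,p)\to0$, we have $u_n\to x$. The $q_n$ are bounded, since $\gamma(y_n,q_n)\to0$ and $f$ is bounded near $x+v$. Therefore $\langle q_n-p,v\rangle\to2\varepsilon$. For $z=x+tv$, (1) gives
$$\gamma(z,p)\ge\gamma(y_n,p)-\gamma(y_n,q_n)+\langle q_n-p,z-y_n\rangle.$$
The right-hand side tends to $\varepsilon+2\varepsilon(t-1)$, which proves (8).

*Step 2: all pairs with $p\in\Omega$ are balanced.* Fix $w\in X^*$ and $z\in X$, and let $h(p)=\sup\{\langle w,y\rangle:\gamma(y,p)\le\varepsilon\}$. Writing $z=x+tv$ as in (8), we see that every balanced pair satisfies
$$\big(\gamma(z,p)+\varepsilon\big)\big(h(p)-\langle w,x\rangle\big)\ge2\varepsilon\big(\langle w,z\rangle-\langle w,x\rangle\big).\tag{10}$$

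Now let $(x,p)\in\operatorname{gr}(\partial f)$ with $p\in\Omega$. For large $n$ choose exposed pairs $(x_n^\pm,p_n^\pm)$ with $\|p_n^\pm-(p\pm w/n)\|\le n^{-2}$. The $x_n^\pm$ are bounded, so we may assume that $\langle w,x_n^\pm\rangle\to c^\pm$. Monotonicity of $\partial f$ gives $c^-\le\langle w,x\rangle\le c^+$.

If $\gamma(y,p_n^\pm)\le\varepsilon$, then $y$ lies in a fixed bounded set and $\gamma(y,p)\le\varepsilon+\eta_n$, where $0\le\eta_n\to0$ independently of $y$. By convexity, $\frac{\varepsilon}{\varepsilon+\eta_n}(y-x)\in K(x,p)$. Hence $\limsup_nh(p_n^\pm)\le h(p)$.

Passing to the limit in (10) for the exposed pairs, we obtain (10) with $c^+$ or $c^-$ in place of $\langle w,x\rangle$. Both sides are affine in this number, so (10) holds for $(x,p)$.

If $w\le2\varepsilon$ on $K(x,p)$, then $h(p)-\langle w,x\rangle\le2\varepsilon$, and (10) gives $\langle w,z-x\rangle\le\gamma(z,p)+\varepsilon$ for all $z$. This proves (9).

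*Step 3: every subgradient belongs to $\Omega$.* Let $(x,p)\in\operatorname{gr}(\partial f)$, and choose $\tau\in(0,1)$ with $(1-\tau)\gamma(x,0)<\tau\varepsilon$. Since $\tau p\in\Omega$, there are exposed pairs $(x_n,p_n)$ with $p_n\to\tau p$. Then $\gamma(x_n,\tau p)\to0$.

The function $\tau\gamma(\cdot,p)+(1-\tau)\gamma(\cdot,0)-\gamma(\cdot,\tau p)$ is constant. Comparing its values at $x_n$ and $x$ gives
$$\tau\gamma(x_n,p)\le\gamma(x_n,\tau p)+(1-\tau)\gamma(x,0).$$
So $\gamma(x_n,p)<\varepsilon$ for some $n$. By (1), the functional $p-p_n$ is at most $\varepsilon+\gamma(x_n,p)<2\varepsilon$ on the bounded set $K(x_n,p_n)$. By (9) it is an interior point of $K^*(x_n,p_n)$, and hence $p\in\Omega$. ■

Condition (8) passes to restrictions of $f$, so we can finish the argument on planes. It is known that a symmetric Bregman distance comes from a quadratic function (see [2]). In the next lemma the symmetry is available only at the level $\varepsilon$, and no smoothness is assumed. The end of Step 2 is the smooth case of Hammer's criterion for central symmetry [4].

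**Lemma 12** *Let $f:\mathbb R^2\to\mathbb R$ be convex, with all pairs in $\operatorname{gr}(\partial f)$ balanced. Then $f$ is a polynomial of degree two on every line.*

**Proof.** By (9) and the bipolar theorem, $K(x,p)$ and $K^*(x,p)$ are compact convex neighbourhoods of $0$, each equal to $2\varepsilon$ times the polar of the other. This property is symmetric in $f$ and $f^*$. If $v\in K(x,p)$, $w\in K^*(x,p)$ and $\langle w,v\rangle=2\varepsilon$, then (1) yields
$$p+w\in\partial f(x+v),\qquad\gamma(x+v,p)=\gamma(x,p+w)=\varepsilon.\tag{11}$$

*Step 1: $f$ is differentiable and strictly convex.* Suppose that $C=\partial f^*(p)$ contains two points $x_1\ne x_2$. The set $S=\{\gamma(\cdot,p)\le\varepsilon\}$ equals $x+K(x,p)$ for every $x\in C$, so $C\subset\operatorname{int}S$. If $\nu\neq0$ is an outer normal to $S$ at a boundary point $y$, then (9) and (11) give $\gamma(y,p)=\varepsilon$ and
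$$q(x):=p+\frac{2\varepsilon\,\nu}{\langle\nu,y-x\rangle}\in\partial f(y)\qquad\forall x\in C.\tag{12}$$

Choose $y$ off the line through $x_1$ and $x_2$, but close to a point where this line leaves $S$. No outer normal at that point is orthogonal to the line, so we may assume that $\langle\nu,x_1-x_2\rangle\ne0$. Thus
$$\lambda=\frac{\langle\nu,y-x_2\rangle}{\langle\nu,y-x_1\rangle}$$
is positive and different from $1$.

The vector $x_1-y$ is a subgradient of $\gamma(y,\cdot)$ at $p$. As a linear functional, it therefore attains its maximum over $K^*(y,q(x_2))$ at $p-q(x_2)$, and this maximum is $2\varepsilon/\lambda$. By polarity, $\lambda(x_1-y)\in K(y,q(x_2))$. Applying (11) at $(y,q(x_2))$ gives $y+\lambda(x_1-y)\in C$. This point is not collinear with $x_1$ and $x_2$, so $C$ has nonempty interior.

By symmetry, every $\partial f(y)$ that is not a singleton also has nonempty interior. Since $C$ has nonempty interior, the map in (12) is nonconstant for every $y\in\operatorname{bd}S$. So uncountably many sets $\partial f(y)$ have nonempty interiors. These interiors are pairwise disjoint by monotonicity, which is impossible in the plane.

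Hence $\partial f^*$ is at most single-valued, and by symmetry so is $\partial f$. It follows that $f$ is strictly convex and $C^1$, and that $\nabla f$ is a homeomorphism onto $\operatorname{int}\operatorname{dom}(f^*)$.

*Step 2: each $K(x,p)$ is symmetric about $0$.* Write $\Delta(y,x)=\gamma(y,\nabla f(x))$. For $v\in\operatorname{bd}K(x,p)$, the functions
$$\psi(t)=\Delta(x+tv,x)\qquad\text{and}\qquad t\psi'(t)-\psi(t)=\Delta(x,x+tv)\tag{13}$$
are strictly increasing for $t\ge0$, by strict convexity. Both equal $\varepsilon$ at $t=1$, since (8) gives $\psi'(1)=2\varepsilon$. Therefore
$$\Delta(y,x)-\varepsilon\ \text{ and }\ \Delta(x,y)-\varepsilon\ \text{ have the same sign for all }x,y.\tag{14}$$

Fix $x$, $p=\nabla f(x)$ and a unit vector $\alpha$. For large $n$ let $p_n=p+\alpha/n=\nabla f(x_n)$. Then $d_n=|x_n-x|$ is positive and tends to $0$, and we may assume that $(x_n-x)/d_n$ converges to a unit vector $\beta$. By (1),
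$$\gamma(x,p_n)+\gamma(x_n,p)=\langle p_n-p,x_n-x\rangle\le d_n/n.$$
For $v\in\operatorname{bd}K(x,p)$ let $w(v)=\nabla f(x+v)-p$, an outer normal at $v$. Using (1) again,
$$n\big(\Delta(x+v,x_n)-\varepsilon\big)=n\gamma(x,p_n)-\langle\alpha,v\rangle\to-\langle\alpha,v\rangle,$$
$$\frac{\Delta(x_n,x+v)-\varepsilon}{d_n}=\frac{\gamma(x_n,p)-\langle w(v),x_n-x\rangle}{d_n}\to-\langle w(v),\beta\rangle.$$
By (14), $\langle\alpha,v\rangle\langle w(v),\beta\rangle\ge0$ on the whole boundary. The first factor changes sign at the two boundary points orthogonal to $\alpha$, so the second vanishes at both. As $\alpha$ is arbitrary, the normals at the two ends of every chord through $0$ are parallel.

The gauge $\mu$ of $K(x,p)$ is $C^1$ away from $0$. The parallelism just proved and Euler's identity give
$$\frac{\nabla\mu(v)}{\mu(v)}=-\frac{\nabla\mu(-v)}{\mu(-v)}.$$
So the odd function $\log\mu(v)-\log\mu(-v)$ is constant on $\mathbb R^2\setminus\{0\}$, and hence zero.

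*Step 3: restriction to a line.* Identify a given line with $\mathbb R$, and let $g$ be the restriction of $f$ to it. By Step 2, for every $s$ there is a unique $a(s)>0$ with $\Delta(s+a(s),s)=\Delta(s-a(s),s)=\varepsilon$. By (14), $a(s\pm a(s))=a(s)$. Thus $R(s)=s+a(s)$ is a bijection of $\mathbb R$, and $R^k(s)=s+ka(s)$ for all $k\in\mathbb Z$.

The map $R$ is increasing. Indeed, if $s<s'<R(s)$, the second monotonicity in (13) gives $\Delta(R(s),s')<\Delta(R(s),s)=\varepsilon$, so $R(s')>R(s)$. For $s'\ge R(s)$ this inequality is obvious.

Consequently $s+ka(s)<s'+ka(s')$ for all $s<s'$ and all $k\in\mathbb Z$, which forces $a$ to be constant. We now have
$$ag'(s)=g(s+a)-g(s)-\varepsilon,\qquad a\big(g'(s+a)-g'(s)\big)=2\varepsilon.$$
The first identity shows that $g'$ is differentiable. Differentiating it and using the second gives $g''\equiv2\varepsilon/a^2$. ■

**Theorem 13** *Let $X$ be an infinite-dimensional Banach space with the Radon–Nikodým property, and let $f:X\to\mathbb R$ be continuous, convex and coercive. The following are equivalent:*

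*(i) $\partial^\varepsilon f$ is maximal $2\varepsilon$-monotone for some $\varepsilon>0$;*

*(ii) $\partial^\varepsilon f$ is maximal $2\varepsilon$-monotone for every $\varepsilon>0$;*

*(iii) $f=\frac12|\cdot|^2+\ell$, where $|\cdot|$ is an equivalent Hilbert norm on $X$ and $\ell$ is continuous and affine.*

**Proof.** (i) implies (iii). By Proposition 11 all pairs in $\operatorname{gr}(\partial f)$ are balanced. By the Hahn–Banach theorem, every subgradient of the restriction of $f$ to an affine plane extends to a subgradient of $f$. So each such restriction satisfies the hypothesis of Lemma 12, and $f$ is a polynomial of degree two on every line.

Take $p\in\partial f(0)$ and put $Q=f-f(0)-p$. Then $Q\ge0=Q(0)$, and so $Q(tv)=t^2Q(v)$. The coefficient of $t^2$ in $Q(u+tv)$ is $\lim_{t\to\infty}Q(v+u/t)=Q(v)$. Therefore
$$Q(u+v)+Q(u-v)=2Q(u)+2Q(v).$$
Since $\{Q\le\varepsilon\}=K(0,p)$ is a bounded convex neighbourhood of $0$, the function $\sqrt{2Q}$ is an equivalent Hilbert norm.

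(iii) implies (ii). The affine term only translates the graph, so assume $\ell=0$. Identify $X^*$ with $X$ through the inner product, so that $\gamma(y,p)=\frac12|y-p|^2$. Suppose that $d=|y-p|>\rho=\sqrt{2\varepsilon}$, and put $u=p$ and $q=p+\rho(y-p)/d$. Then $\gamma(u,q)=\varepsilon$, while $\langle p-q,u-y\rangle=\rho d>2\varepsilon$.

Finally, (ii) trivially implies (i). ■

**Remark 14** Let $1\le r<\infty$ with $r\ne2$. By Theorem 13, no coercive continuous convex function on $\ell_r$ has a maximal $\varepsilon$-subdifferential for any $\varepsilon>0$. By Theorem 4, a typical convex $1$-Lipschitz function on the same space has one for every $\varepsilon>0$.

Example 3 shows that coercivity cannot be removed from Theorem 13 in any infinite-dimensional space. Proposition 8 and Theorem 9 show that the Radon–Nikodým property cannot be removed either: on $C[0,1]$, (i) does not imply (ii), and (ii) does not imply (iii). We do not determine the exact class of spaces that carry a coercive nonquadratic example.
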